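# Exact No-Go Bounds for Random Embeddings of Sparse Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On inputs with at most $K$ non-zero entries, Rademacher random projections need only about a fraction $1-1/K$ of the dimension $4\epsilon^{-2}\log(1/\delta)$ that is optimal for arbitrary inputs. This paper asks whether another random matrix can profit more from sparsity. We answer the question for small distortion $\epsilon$ and failure probability $\delta$ superpolynomially small in $\epsilon$.

The constant $4$ is optimal among all random matrices as soon as $K\gg\log(1/\epsilon)$. Earlier proofs of its optimality need inputs with more non-zero entries than the embedding has rows. The order of magnitude stays optimal down to $K\asymp\sqrt{\log(1/\epsilon)}$, and this threshold is sharp. Among matrices with unit columns, even the factor $1-1/K$ is optimal, provided that $\log(1/\epsilon)\ll K\ll1/\epsilon$ and $\delta$ is small enough.

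The proofs rest on large deviation lower bounds for the Gram matrix of a few independent samples from an arbitrary distribution on the sphere.

## 1 Introduction

### 1.1 Background and Related Work

A Johnson–Lindenstrauss embedding is a random matrix $\Phi\in\mathbb R^{m\times n}$ whose *distortion*

$$E(x)=\frac{\|\Phi x\|^2}{\|x\|^2}-1$$

is small on each fixed input $x\neq0$:

$$\mathbf P[|E(x)|>\epsilon]\le\delta. \tag{1}$$

Achlioptas [1] showed that the *Rademacher projection*, with independent entries $\pm1/\sqrt m$, satisfies (1) in dimension $(1+o(1))m_0$ as $\epsilon,\delta\to0$, where

$$m_0=4\epsilon^{-2}\log(1/\delta).$$

Jayram and Woodruff [8] and Kane, Meka and Nelson [10] proved that this order is necessary. Burr, Gao and Knoll [5] proved that the constant is necessary too.

Skorski and Temperoni [16] studied how the performance of Rademacher projections depends on the input. They proved that the moments of $E(x)$ are Schur-concave in $(x_i^2)$. Hence flat vectors have the largest moments among inputs with $K$ non-zero entries, and sparser inputs enjoy better guarantees. For small $\epsilon$, the saving in dimension is the factor $1-1/K$.

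They set their bound beside the no-go result of [5]. That result, however, tests $\Phi$ on a uniformly random direction in dimension larger than $m$, so it does not apply when $K\le m$. The hard vectors of Larsen and Nelson [11], who treat finite point sets, have of order $\epsilon^{-2}$ non-zero entries. For small $K$, the best lower bound we know of is $\Omega(m_0/\log(1/\epsilon))$, which comes from Alon's theorem on nearly orthogonal vectors [2]. The same logarithm is lost in the bounds of Nelson and Nguyen [13] for restricted isometries. The loss can be real, since Reed–Solomon codes sometimes give nearly orthogonal families in lower dimension than random choice does [6, 11].

This leads to the following question.

> **Can any random matrix profit more from input sparsity than the Rademacher projection does?**

### 1.2 Our Contribution

For $\epsilon\to0$ and $\delta=\epsilon^{\omega(1)}$ we obtain:

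**(a) the exact constant for all matrices.** Dimension $(1-o(1))m_0$ is necessary already for inputs with $K\gg\log(1/\epsilon)$ non-zero entries.

**(b) the sparsity threshold.** Dimension $\Omega(m_0)$ is necessary when $K\gtrsim\sqrt{\log(1/\epsilon)}$. For $K$ of any smaller order, this fails for suitable $\delta$.

**(c) optimality of the Rademacher gain.** Among matrices with unit columns, the factor $1-1/K$ is best possible in the range given in Theorem 1(d).

**(d) two techniques** for proving that Gram matrices of independent samples deviate at least as often as in the Gaussian case.

### 1.3 Organization

Section 2 collects notation and classical facts. Section 3 states the results and compares them with earlier bounds. Section 4 lists what remains open. The proofs are in Appendix A.

## 2 Preliminaries

A vector is *$K$-sparse* if it has at most $K$ non-zero entries. Norms are Euclidean or operator norms, and logarithms are natural. We write $a\ll b$ for $a/b\to0$.

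The *optimal dimension* $m^*=m^*(K,\epsilon,\delta)$ is the least $m$ such that, for every $n$, some random $m\times n$ matrix satisfies (1) for all $K$-sparse $x\ne0$. Quantifying over all $n$ follows [5]. We write $m_1^*\ge m^*$ for the same quantity when all columns must have norm $1$. This class includes Rademacher projections and feature hashing.

Probability measures $\mu,\nu$ on the unit sphere $S^{m-1}$ are always finitely supported. For a tuple $A=(a_1,\dots,a_k)$ of unit vectors, $G_A$ is its *Gram matrix* and $Ax=\sum_i x_ia_i$. Given a sign $\sigma=\pm1$, the tuple is *$(\sigma,\epsilon)$-bad* unless both

$$\|G_A-I\|\le3\epsilon\qquad\text{and}\qquad\sigma(G_A-I)\preceq\epsilon I.$$

A bad tuple stays bad if we permute it, change signs of its vectors, or add vectors to it.

The *reverse Markov inequality* says that if $X\le b$ and $\theta>0$, then

$$\mathbf P[X>\mathbf EX-\theta]\ge\frac{\theta}{b-\mathbf EX+\theta}. \tag{2}$$

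*Gegenbauer polynomials* [17] are defined, with $M=m-2$, by $\sum_j\mathcal C_j(u)z^j=(1-2uz+z^2)^{-M/2}$. Their positive multiples $p_j$ that are orthonormal for the law of one coordinate of a uniform point of $S^{m-1}$ satisfy

$$p_j^2=\frac{2j+M}{M}\,\frac{\mathcal C_j^2}{\mathcal C_j(1)},\qquad \mathcal C_j(1)\ge\frac{M^j}{j!}, \tag{3}$$

$$up_j=a_{j+1}p_{j+1}+a_jp_{j-1},\qquad a_j^2=\frac{j(j+M-1)}{(2j+M)(2j+M-2)}\ge\frac{j}{M+4j}. \tag{4}$$

A polynomial is *positive definite* if its coefficients in the basis $(p_j)$ are non-negative. By Schoenberg's theorem [14], such polynomials are closed under products. Moreover, for such a polynomial $P$ and any $\nu$, the integral $\iint P(\langle v,w\rangle)\,d\nu\,d\nu$ is at least the coefficient of $p_0$ in $P$.

The *Fischer (Bargmann–Fock) product* [4] of $P=\sum P_\alpha z^\alpha$ and $Q=\sum Q_\alpha z^\alpha$ in $m$ variables is $[P,Q]=\sum_\alpha\alpha!\,P_\alpha Q_\alpha$. We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^m$. For a real polynomial $P$, a standard Gaussian vector $g$, $w\in\mathbb C^m$ and $0<s<1$,

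$$[e^{\langle w,\cdot\rangle},P]=P(w),\qquad [P,P]\ge(1-s^2)^{m/2}\big(\mathbf EP(\sqrt s\,g)\big)^2. \tag{5}$$

The inequality is Cauchy–Schwarz against $\Psi=e^{s\langle z,z\rangle/2}$, for which $[\Psi,P]=\mathbf EP(\sqrt s\,g)$ and $[\Psi,\Psi]=(1-s^2)^{-m/2}$.

## 3 Results

### 3.1 Main Result

**Theorem 1 (Optimal Dimension for Sparse Inputs).** *Let the parameters vary along a sequence with*

$$\epsilon\to0,\qquad\log(1/\delta)\gg\log(1/\epsilon). \tag{6}$$

**(a)** *If $K\gg\log(1/\epsilon)$, then $m^*=(1+o(1))m_0$.*

**(b)** *If $K\ge c\sqrt{\log(1/\epsilon)}$ for a fixed $c>0$, then $m^*=\Theta(m_0)$. If $K\gg\sqrt{\log(1/\epsilon)}$, then $m_1^*=(1+o(1))m_0$.*

**(c)** *If $K^2\log(1/\delta)\ll\log^2(1/\epsilon)$, then $m^*\le m_1^*=o(m_0)$. Whenever $K\ll\sqrt{\log(1/\epsilon)}$, some $\delta$ satisfies both this condition and (6).*

**(d)** *If $\log(1/\epsilon)\ll K\ll1/\epsilon$ and $\log(1/\delta)\gg K^3\log K$, then*

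$$m_1^*=\Big(1-\frac{1+o(1)}{K}\Big)m_0.$$

*Rademacher projections attain the bounds in (a), (b) and (d).*

The new content is in the lower bounds, which hold already for $n\ge\delta^{-1}\log^2(1/\delta)$. Part (c) is a direct application of the Reed–Solomon vectors of DeVore [6].

Some upper bound on $\delta$ is unavoidable. Hashing coordinates into $\lceil K^2/\delta\rceil$ buckets satisfies (1) for $K$-sparse inputs with $\epsilon=0$.

The proof first replaces the matrix by a measure on the sphere.

**Lemma 1.** *Let $K\ge2$, $\epsilon\le1/6$ and $n\ge K^2/\delta$, and let $\Phi\in\mathbb R^{m\times n}$ satisfy (1) for all $K$-sparse $x\neq0$. Below, $v_1,\dots,v_K$ are independent with law $\mu$.*

**(a)** *If $\Phi$ has unit columns, then for some $\mu$ on $S^{m-1}$,*

$$p_\mu(\epsilon):=\mathbf P[\langle v_1,v_2\rangle>\epsilon]+\mathbf P\big[\|v_1+\dots+v_K\|^2>(1+\epsilon)K\big]\le3\delta.$$

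**(b)** *For arbitrary $\Phi$ and $0<\eta\le1$, there are $\mu$ and $\sigma$ such that $(v_1,\dots,v_K)$ is $(\sigma,(1+\eta)\epsilon)$-bad with probability at most $2(18/\eta)^K\delta$.*

It remains to bound these probabilities from below for every $\mu$. Theorem 2 does so for the upper tail, which gives parts (b) and (d) of Theorem 1. A general matrix can protect its upper tail by shrinking its columns. Part (a) therefore also needs the lower tail, which is covered by Theorem 3.

### 3.2 Techniques: Nested Caps

Around half of its points, any measure on the sphere has caps of at least roughly Gaussian mass.

**Lemma 2.** *There is an absolute constant $C$ with the following property. Let $m\ge402$ and $0<\rho\le1/10$, and let $\nu$ be a probability measure on $S^{m-1}$. Then there is a set $V$ with $\nu(V)\ge1/2$ such that each $v\in V$ has a level $t\in(\rho,1]$ with*

$$-\log\nu\{w:\langle v,w\rangle\ge t\}\le m\rho^2\Big(\frac12+\log\frac t\rho\Big)+Cm\rho^4+C\log(2+mt^2).$$

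The test polynomial in the proof comes from the linear programming bounds for codes [12, 9], in the spectral form of Barg and Nogin [3].

We apply the lemma inside nested caps, in the manner of Erdős and Szekeres [7]. Related clique inequalities for positive definite kernels are due to Sidorenko [15]. The difficulty is that the level $t$ may overshoot its target $\rho$. We compensate by lowering the later targets, and a potential function shows that the overshoots cost almost nothing in total.

**Theorem 2 (No-Go Bound for Flat Inputs).** *Let $K\ge3$, $\epsilon\le1/10$ and $d:=m\epsilon^2/K^2\ge1$. For every $\mu$ on $S^{m-1}$,*

$$-\log p_\mu(\epsilon)\le\frac{K}{K-1}\cdot\frac{m\epsilon^2}{4}+Cd\Big(\log\frac1\epsilon+\log^2K\Big)+CK^2\log(2d),$$

*where $C$ is an absolute constant.*

Thus the flat vectors that are extremal in [16] also serve as hard inputs for every matrix with unit columns. Only the supports of size $2$ and $K$ are needed.

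### 3.3 Techniques: Gaussian Directions

Nested caps cannot produce negative correlations, because a measure may have no negatively correlated pairs. Instead we show that almost every well-spread combination of samples is a direction in which $\mu$ has at least Gaussian tails, at some level in a prescribed range. Write $\bar\mu_w(t)=\mu\{b:|\langle b,w\rangle|\ge t\}$, and let the parameters vary so that

$$\epsilon\to0,\qquad\log(1/\epsilon)\ll K\ll J:=m\epsilon^2. \tag{7}$$

**Lemma 3.** *Fix $c,\eta\in(0,1/2]$ and $B\ge1$. There is a constant $B'$ such that the following holds eventually under (7), with $t_0=5\epsilon/\sqrt K$ and $t_1=B'\epsilon/\sqrt K$.*

*Let $\mu$ be any measure on $S^{m-1}$, let $k\le K$, and let $x\in[0,B/\sqrt K]^k$ be a unit vector. Let $\mathcal B$ be the set of $k$-tuples $A$ such that*

1. *$\|G_A-I\|\le3\epsilon$;*
2. *$\bar\mu_{Ay}(t)\le e^{-cm\min(t,\epsilon)^2}$ for all unit $y\in\mathbb R^k$ and $t\ge t_0$;*
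3. *$\bar\mu_{Ax}(t)\le e^{-(1+\eta)mt^2/2}$ for all $t\in[t_0,t_1]$.*

*Then $\mu^k(\mathcal B)\le e^{-J}$.*

For symmetric $\mu$, this lets us append batches of samples that are correlated, with either sign, with the current combination.

**Theorem 3 (No-Go Bound for Both Tails).** *Assume (7). For arbitrary measures $\mu$ on $S^{m-1}$ and signs $\sigma$, a tuple of $K$ independent samples from $\mu$ is $(\sigma,\epsilon)$-bad with probability at least $\exp(-(1+o(1))m\epsilon^2/4)$.*

### 3.4 Comparison

Table 1 places the new bounds next to the earlier ones.

| Source | Sparsity | Matrices | Dimension |
|---|---|---|---|
| [1], [16] | $K\ge2$ | Rademacher | about $(1-1/K)m_0$ suffices |
| [2] | $K\ge2$ | all | $\Omega(m_0/\log(1/\epsilon))$ is necessary |
| [5] | unrestricted | all | $(1-o(1))m_0$ is necessary |
| **this paper** | $K\gtrsim\sqrt{\log(1/\epsilon)}$ | all | $\Omega(m_0)$ is necessary |
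| **this paper** | $K\gg\log(1/\epsilon)$ | all | $(1-o(1))m_0$ is necessary |
| **this paper** | as in Theorem 1(d) | unit columns | $(1-(1+o(1))/K)m_0$ is necessary |

*Table 1. Bounds on the embedding dimension in the regime (6).*

## 4 Conclusions

At high confidence, input sparsity is of little help to any random linear embedding once $K$ exceeds the scale $\sqrt{\log(1/\epsilon)}$. In the range of Theorem 1(d), the Rademacher projection already collects the whole gain available to matrices with unit columns.

Two refinements remain open for matrices without unit columns. One is the leading constant for $\sqrt{\log(1/\epsilon)}\ll K\lesssim\log(1/\epsilon)$. The other is the second-order term $1/K$.

## References

1. D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.* 66 (2003).
2. N. Alon. Problems and results in extremal combinatorics I. *Discrete Math.* 273 (2003).
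3. A. Barg, D. Nogin. Spectral approach to linear programming bounds on codes. *Probl. Inf. Transm.* 42 (2006).
4. V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* 14 (1961).
5. M. Burr, S. Gao, F. Knoll. Optimal bounds for Johnson–Lindenstrauss transformations. *J. Mach. Learn. Res.* 19 (2018). arXiv:1803.05350.
6. R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity* 23 (2007).
7. P. Erdős, G. Szekeres. A combinatorial problem in geometry. *Compositio Math.* 2 (1935).
8. T. S. Jayram, D. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Trans. Algorithms* 9 (2013).
9. G. Kabatiansky, V. Levenshtein. Bounds for packings on a sphere and in space. *Probl. Inf. Transm.* 14 (1978).
10. D. Kane, R. Meka, J. Nelson. Almost optimal explicit Johnson–Lindenstrauss families. *RANDOM* (2011).
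11. K. G. Larsen, J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS* (2017). arXiv:1609.02094.
12. R. McEliece, E. Rodemich, H. Rumsey, L. Welch. New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities. *IEEE Trans. Inf. Theory* 23 (1977).
13. J. Nelson, H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. *STOC* (2013). arXiv:1211.0995.
14. I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.* 9 (1942).
15. A. Sidorenko. Inequalities for doubly nonnegative functions. *Electron. J. Combin.* 28 (2021).
16. M. Skorski, A. Temperoni. Exact non-oblivious performance of Rademacher random embeddings. arXiv preprint (2023).
17. G. Szegő. *Orthogonal Polynomials.* AMS (1975).
18. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press (2018).

## A Proofs

### A.1 Proof of Lemma 1

Draw indices $i_1,\dots,i_K$ independently and uniformly from $\{1,\dots,n\}$. They are distinct except with probability at most $\delta/2$.

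(a) Let $\mu$ be the law of a uniformly chosen column of $\Phi$. Apply (1) to $e_{i_1}+e_{i_2}$ and to $e_{i_1}+\dots+e_{i_K}$. This shows that the average of $p_\mu(\epsilon)$ over $\Phi$ is at most $3\delta$, so some realization works.

(b) Let $H$ be the Gram matrix of the chosen columns and put $\epsilon'=(1+\eta)\epsilon\le1/3$. The sphere $S^{K-1}$ has an $(\eta/4)$-net of size at most $(9/\eta)^K$. The maximum of $|x^\top(H-I)x|$ over this net is at least $\|H-I\|/(1+\eta)$ [18, Chapter 4]. Hence some realization of $\Phi$ satisfies

$$\mathbf P[\|H-I\|>\epsilon']\le2(9/\eta)^K\delta.$$

If at least half of its columns have norm $\ge1$, keep those and set $\sigma=1$. Otherwise keep the remaining columns and set $\sigma=-1$. Let $\mu$ be the law of the direction of a random kept column, with an arbitrary direction assigned to zero columns. Restricting to kept columns multiplies the probability bound by at most $2^K$.

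Write $H=\Gamma G\Gamma$, where $\Gamma$ is the diagonal matrix of norms and $G$ is the Gram matrix of directions. If $\|H-I\|\le\epsilon'$, then $\|\Gamma^2-I\|\le\epsilon'$ and

$$(1-\epsilon')\Gamma^{-2}\preceq G\preceq(1+\epsilon')\Gamma^{-2}.$$

This gives $\|G-I\|\le3\epsilon'$. By the choice of columns it also gives $\sigma(G-I)\preceq\epsilon'I$. ∎

### A.2 Proof of Lemma 2

Put $M=m-2$ and $q=M\rho^2/4$. We may assume $q\ge1$. Indeed, for smaller $\rho$ the statement for $2/\sqrt M$ already gives the bound $O(\log(2+mt^2))$.

*The test polynomial.* Set

$$\rho'=\rho+M^{-1/2},\qquad h=\lceil4\sqrt q\rceil,\qquad\tau=\frac{\rho'^2}{\cos^2(\pi/h)},\qquad j_0=\Big\lceil\frac{M\tau}{4(1-\tau)}\Big\rceil.$$

Then $\rho^2\le\tau\le1/2$ and $\tau=\rho^2(1+O(q^{-1/2}))$. So every $j$ with $j_0<j<j_0+h$ has the form

$$j=q+\Delta,\qquad0\le\Delta=O(\sqrt q+q\rho^2). \tag{8}$$

Let $F=\sum_{i=1}^{h-1}\sin(\pi i/h)\,p_{j_0+i}$, and let $\|F\|^2$ be the sum of its squared coefficients. By (4), $2a_j\ge\sqrt\tau$ for $j\ge j_0$. The identity

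$$\sin\frac{\pi(i-1)}h+\sin\frac{\pi(i+1)}h=2\cos\frac\pi h\,\sin\frac{\pi i}h$$

then shows that $(u-\rho')F$ is positive definite. Hence so is $(u-\rho')F^2$. With $u=\langle v,w\rangle$, we obtain

$$\iint(u-\rho)F^2\,d\nu\,d\nu\ge M^{-1/2}\iint F^2\,d\nu\,d\nu\ge M^{-1/2}\|F\|^2.$$

By Cauchy–Schwarz, every $\nu$ therefore satisfies

$$\iint_{u>\rho}\sqrt M\,u\sum_{j_0<j<j_0+h}p_j(u)^2\,d\nu\,d\nu\ge1. \tag{9}$$

*Size of the polynomials.* Let $u=\rho e^s\in[\rho,1]$ and $r=\rho e^{-s}/2\le u/2$. On the circle $z=re^{i\phi}$,

$$\operatorname{Re}(1-2uz+z^2)=1-r^2-2ur\cos\phi+2r^2\cos^2\phi\ge1-\rho^2+r^2,$$

because the middle expression decreases in $\cos\phi$. Cauchy's estimate and (3) give

$$p_j(u)^2\le\frac{2j+M}{M}\cdot\frac{j!}{q^j}\,\exp\big(2js+4q-qe^{-2s}+M\rho^4\big).$$

By Stirling's bound, $j!/q^j\le e\sqrt j\,\exp(-q+\Delta^2/q)$. Thus

$$\log p_j(u)^2\le2q+4qs-q(2s-1+e^{-2s})+2\Delta s+\frac{\Delta^2}q+O\big(M\rho^4+\log(2q)\big).$$

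Now use

$$2s-1+e^{-2s}\ge\frac{2s^2}{1+s},\qquad 2\Delta s\le\frac{2qs^2}{1+s}+\frac{\Delta^2(1+s)}{2q}.$$

By (8), $\Delta^2/q=O(1+q\rho^4)$. Also $s\le\log(1/\rho)$ and $s\le\log(u\sqrt M)$. Hence $\Delta^2(1+s)/q=O(m\rho^4+\log(2+mu^2))$.

Since $2q+4qs=M\rho^2(\frac12+s)$, inequality (9) implies

$$\iint_{u>\rho}e^{\psi(u)}\,d\nu\,d\nu\ge1,\qquad\psi(u)=m\rho^2\Big(\frac12+\log\frac u\rho\Big)+C_1m\rho^4+C_1\log(2+mu^2), \tag{10}$$

for an absolute constant $C_1$.

*Choosing the level.* Let $V$ be the set of $v$ with $\int_{u>\rho}e^{\psi(u)}d\nu(w)\ge1/2$. If $\nu(V^c)>0$, apply (10) to $\nu$ conditioned on $V^c$. This gives $\nu(V^c)^2\le\nu(V^c)/2$, so $\nu(V)\ge1/2$.

For $v\in V$, let $S=\sup_{\rho<t\le1}(t/\rho)\,e^{\psi(t)}\,\nu\{u\ge t\}$. We have $0\le\psi'(t)\le(m\rho^2+2C_1)/t$, so integration by parts gives

$$\frac12\le e^{\psi(\rho)}\nu\{u>\rho\}+\int_\rho^1\psi'(t)e^{\psi(t)}\nu\{u\ge t\}\,dt\le S\,(1+m\rho^2+2C_1).$$

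Any $t$ that attains at least half of the supremum $S$ satisfies the claim. ∎

### A.3 Proof of Lemma 3

Fix the constants

$$L=200/\eta,\qquad\Lambda=\max\{L^4,\ 2L^2(1+2/\eta)/c\},\qquad B'=20LB/c.$$

Put $\lambda=Lm\epsilon$ and $\beta=B/\sqrt K$. Since $J/K\to\infty$, there is an even integer $N\in[\Lambda\beta^2J,\,2\Lambda\beta^2J]$. Assume $\mu^k(\mathcal B)>0$, and define

$$f(s)=\Big(1+\frac sN\Big)^N,\qquad F_A(z)=\prod_{i=1}^kf\big(\sqrt\lambda\,x_i\langle a_i,z\rangle\big),\qquad\bar F=\mathbf E[F_A\mid A\in\mathcal B].$$

We estimate $[\bar F,\bar F]$ from both sides. All error terms are uniform in $\mu$, $k$, $x$ and $A$.

*Lower bound.* Take $s=L\epsilon$ in (5), so that $\lambda s=L^2J$. For $A\in\mathcal B$, the vector $(\langle a_i,g\rangle)_i$ has law $\mathcal N(0,G_A)$. By condition 1, its density is at least $2^{-k}$ times that of $\mathcal N(0,(1-3\epsilon)I)$. Since $f\ge0$ on $\mathbb R$,

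$$\mathbf EF_A(\sqrt s\,g)\ge2^{-k}\prod_i\mathbf Ef(\omega_ig_1),\qquad\omega_i=L\sqrt{(1-3\epsilon)J}\,x_i.$$

For $\omega\ge0$,

$$\mathbf Ef(\omega g_1)\ge\mathbf P[g_1\ge\omega]\,f(\omega^2)\ge\frac1{3(1+\omega)}\exp\Big(\frac{\omega^2}2-\frac{\omega^4}{2N}\Big).$$

Here $\sum\omega_i\le L\sqrt{KJ}=o(J)$ and $\sum\omega_i^4/N\le L^4J/\Lambda\le J$. So $\log\mathbf E\bar F(\sqrt s\,g)\ge L^2J/2-J/2-o(J)$. As $(1-s^2)^{m/2}=e^{-L^2J/2-o(J)}$, inequality (5) yields

$$\log[\bar F,\bar F]\ge L^2J/2-J-o(J). \tag{11}$$

*An integral representation.* For $\zeta$ uniform on the unit circle, Cauchy's formula reads

$$f(s)=\frac{N!}{N^N}\,\mathbf E_\zeta\big[\zeta^{-N}e^{N\zeta}e^{s\zeta}\big],\qquad\text{and}\qquad\frac{N!}{N^N}|e^{N\zeta}|\le e\sqrt N\,e^{-N|\zeta-1|^2/2}.$$

Apply this to each factor of $F_A$, with independent $\zeta_1,\dots,\zeta_k$. Write $x^\zeta=(\zeta_ix_i)_i$ and $\Delta=\|x^\zeta-x\|\le2$. Then $N\sum_i|\zeta_i-1|^2\ge\Lambda J\Delta^2$ and $(e\sqrt N)^k=e^{o(J)}$. By the identity in (5),

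$$|[F_A,\bar F]|\le e^{o(J)}\sup_\zeta e^{-\Lambda J\Delta^2/2}\,\big|\bar F(\sqrt\lambda\,Ax^\zeta)\big|.$$

Drop the conditioning in $\bar F$ and use $|f(s)|\le f(|s|)$. With $b\sim\mu$ and $Y=|\langle b,Ax^\zeta\rangle|$, we get

$$|[F_A,\bar F]|\le\frac{e^{o(J)}}{\mu^k(\mathcal B)}\sup_\zeta e^{-\Lambda J\Delta^2/2}\prod_{j=1}^k\mathbf Ef(\lambda x_jY). \tag{12}$$

*Upper bound.* Fix $A\in\mathcal B$ and $\zeta$. Splitting $x^\zeta-x$ into real and imaginary parts gives

$$Y\le Y_0+\Delta(Y_1+Y_2),$$

where $Y_0=|\langle b,Ax\rangle|$ and $Y_i=|\langle b,Ay_i\rangle|$ for real unit vectors $y_1,y_2$. Let $Y^*=\max(Y_0,Y_1,Y_2)$, so that $Y\le5Y^*\le10$. Eventually $t_0\le t_1\le\epsilon$. We split $\mathbf Ef(\lambda x_jY)$ over three events.

- **$Y^*>\epsilon$.** By condition 2, this has probability at most $3e^{-cJ}$. Moreover,
 $$\log f(10\lambda\beta)\le N\log(1+10\sqrt K/\epsilon)=O\Big(\frac JK\log\frac K\epsilon\Big)=o(J).$$
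 So the contribution is eventually at most $1$.

- **$t_1<Y^*\le\epsilon$.** The choice of $B'$ gives $f(\lambda x_jY)\le e^{5\lambda\beta Y^*}\le e^{cm(Y^*)^2/4}$. By condition 2, the last variable, restricted to this event, exceeds any $w\ge1$ with probability at most $3w^{-4}$. So the contribution is at most $2$.

- **$Y^*\le t_1$.** Put $Z_i=(Y_i-t_0)_+\mathbf 1_{\{Y^*\le t_1\}}$ and $Z=Z_0+\Delta(Z_1+Z_2)$. On this event $Y\le5t_0+Z$. Conditions 2 and 3 give, for all $r>0$,
 $$\mathbf P[Z\ge\kappa r/\sqrt m]\le3e^{-r^2/2},\qquad\kappa=(1+\eta)^{-1/2}+\Delta\sqrt{2/c}.$$
 Integrating this tail gives $\mathbf Ee^{\lambda x_jZ}\le(1+8\xi_j)e^{\xi_j^2/2}$, where $\xi_j=L\sqrt J\,\kappa x_j$.

Altogether,

$$\mathbf Ef(\lambda x_jY)\le4\exp\big(5\lambda x_jt_0+8\xi_j+\xi_j^2/2\big).$$

Since $\sum x_j\le\sqrt K$, the product in (12) is at most $\exp(\kappa^2L^2J/2+25LJ+o(J))$. Furthermore,

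$$\kappa^2\le\frac{1+\eta/2}{1+\eta}+\Big(1+\frac2\eta\Big)\frac{2\Delta^2}c\le1-\frac\eta3+\frac{\Lambda\Delta^2}{L^2}.$$

The term in $\Delta^2$ is cancelled by the weight in (12). Averaging over $A\in\mathcal B$ gives

$$\log[\bar F,\bar F]\le-\log\mu^k(\mathcal B)+(1-\eta/3)L^2J/2+25LJ+o(J).$$

Comparing with (11), we conclude that $-\log\mu^k(\mathcal B)\ge(\eta L^2/6-25L-1-o(1))J\ge J$. ∎

### A.4 Proof of Theorem 2

*A sampling procedure.* Define $\rho_1$ by $\big(\binom K2-1\big)\rho_1=K\epsilon/2$. Then $\epsilon/K\le\rho_1\le3\epsilon/K\le1/10$. We construct a law $\mathbf Q$ for $(v_1,\dots,v_K)$, starting from $\nu_1=\mu$.

At step $r$, put $s=K-r$ and apply Lemma 2 to $(\nu_r,\rho_r)$. Draw $v_r$ from $\nu_r$ conditioned on $V$, and let $t_r>\rho_r$ be its level. Let $e^{-c_r}$ be the $\nu_r$-mass of the cap $\{w:\langle v_r,w\rangle\ge t_r\}$, and let $\nu_{r+1}$ be $\nu_r$ conditioned on this cap. Then proceed as follows.

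- **Stop I.** If $t_r>\epsilon$, draw $v_{r+1}$ from $\nu_{r+1}$, draw the remaining vectors independently from $\mu$, and stop.
- **Stop II.** Otherwise, if $st_r\ge\binom{s+1}2\rho_r$, draw $v_{r+1},\dots,v_K$ independently from $\nu_{r+1}$ and stop.
- **Continue.** In the remaining case, define $\rho_{r+1}\in(0,\rho_r)$ by $\binom s2\rho_{r+1}=\binom{s+1}2\rho_r-st_r$.

The procedure stops at some step $R\le K-1$, because $t_r>\rho_r$ forces a stop when $s=1$. By construction,

$$\sum_{r<R}(K-r)t_r+\binom{K-R+1}2\rho_R=\binom K2\rho_1=\frac{K\epsilon}2+\rho_1. \tag{13}$$

*The procedure produces a large distortion.* Let $\mathcal F$ be the event that $\langle v_r,v_{r+1}\rangle>\epsilon$ for some $r$, or that $\|\sum v_i\|^2>(1+\epsilon)K$. After Stop I, $\mathcal F$ holds. After Stop II, identity (13) gives

$$\sum_{i<j}\langle v_i,v_j\rangle\ge\frac{K\epsilon}2+\rho_1+X,\qquad X=\sum_{R<i<j}\langle v_i,v_j\rangle\le\frac{K^2}2.$$

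Given $v_1,\dots,v_R$, each term of $X$ has mean $\|\int w\,d\nu_{R+1}\|^2\ge0$. So (2) with $\theta=\rho_1$ yields $\mathbf Q(\mathcal F)\ge\epsilon/K^3$.

*The cost of the procedure.* The density of $\mathbf Q$ satisfies

$$\log\frac{d\mathbf Q}{d\mu^K}\le K\log2+\sum_{r<R}(K-r)c_r+\begin{cases}c_R&\text{after Stop I,}\\(K-R)c_R&\text{after Stop II.}\end{cases} \tag{14}$$

We first treat the main terms $\tilde c_r=m\rho_r^2(\frac12+\log\frac{t_r}{\rho_r})$ from Lemma 2, using the potential

$$U_r=\frac m2\binom{K-r+1}2\rho_r^2,\qquad U_1=\frac K{K-1}\cdot\frac{m\epsilon^2}4+O(d).$$

For $r<R$, put $a=(s-1)/2$ and $z=1-\rho_{r+1}/\rho_r\in(0,1)$. Then $t_r/\rho_r=1+az$, and

$$s\tilde c_r+U_{r+1}-U_r=m\rho_r^2\,s\,\big[\log(1+az)-a(z-z^2/2)\big].$$

The bracket vanishes at $z=0$ and has derivative $az(az-a+1)/(1+az)$. If $s\ge7$, it first decreases and then increases to $\log(1+a)-a/2<0$, so it is non-positive. The steps with $s\le6$ contribute $O(d)$ in total. Hence

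$$\sum_{r<R}(K-r)\tilde c_r\le U_1-U_R+O(d).$$

After Stop I, since $\rho^2(\frac12+\log\frac1\rho)$ increases on $(0,1)$, we have $\tilde c_R=O(d\log(K/\epsilon))$.

After Stop II we have $t_R\le\epsilon$. Put $s=K-R$ and $y=\log(\epsilon/\rho_R)$, so that $0\le y\le\log K+\log(\rho_1/\rho_R)$. Then

$$s\tilde c_R-U_R\le m\rho_R^2\Big(sy-\frac{s(s-1)}4\Big)\le m\rho_R^2\Big(y+\frac14\Big)^2=O(d\log^2K).$$

It remains to sum the error terms of Lemma 2 with their multiplicities in (14).

- The terms $m\rho_r^4$ contribute $O(K^2m\rho_1^4)=O(d)$.
- For $r<R$, use $\log(2+mt^2)\le2\log(2+t\sqrt m)$. By Jensen's inequality and (13), these terms contribute $O(K^2\log(2d))$.
- The last step contributes $O(\log(2+m))$ after Stop I and $O(K\log(2+m\epsilon^2))$ after Stop II. Both are $O(\log(1/\epsilon)+K^2\log(2d))$.

Thus the right side of (14) is at most a deterministic number $W$ of the form stated in the theorem. Consequently

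$$K\,p_\mu(\epsilon)\ge\mu^K(\mathcal F)\ge e^{-W}\epsilon/K^3.$$

Since $d\ge1$, the additional term $\log(K^4/\epsilon)$ is absorbed by increasing $C$. ∎

### A.5 Proof of Theorem 3

Badness is invariant under sign changes, so we may assume that $\mu$ is symmetric. Let $p$ be the probability of a bad $K$-tuple. Suppose, for a contradiction, that along a subsequence

$$p\le e^{-(1/4+2\gamma)J}$$

for a fixed $\gamma\in(0,1)$. Fix $\eta\in(0,1/2]$ with $(1+\eta)^2\le1+2\gamma$, and let $t_0=5\epsilon/\sqrt K$. All statements below hold far enough along the subsequence.

*Safe tuples.* Call a tuple $A$ of length at most $K/2$ *safe* if its completion to length $K$ by independent samples is bad with probability at most $e^{-\gamma J}$. By Markov's inequality, unsafe tuples of a given length have probability at most $e^{-(1/4+\gamma)J}$.

A safe tuple is not bad, so it satisfies condition 1 of Lemma 3. It also satisfies condition 2 with $c=\gamma/10$. To see this, take $t\ge t_0$, a unit vector $y$, and $h=\lfloor9\epsilon^2/t^2\rfloor+1\le K/2$. If $h$ further samples all have $|\langle b,Ay\rangle|\ge t$, then an off-diagonal block of the Gram matrix has norm at least $t\sqrt h>3\epsilon$. Hence $\bar\mu_{Ay}(t)^h\le e^{-\gamma J}$. The claim follows from $h\le10\epsilon^2/\min(t,\epsilon)^2$.

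*The induction.* Let $y_0=0$, and let $y_{i+1}$ be the largest eigenvalue of

$$\begin{pmatrix}y_i&1\\1&0\end{pmatrix}. \tag{15}$$

Then $y_1=1$ and $y_{i+1}^2-y_i^2=2-y_{i+1}^{-2}$, so $y_T^2/T\to2$. We can therefore fix an integer $T$ such that

$$\tau y_T-\theta>\epsilon,\qquad\text{where}\quad\tau=\epsilon\sqrt{\frac{1+\eta}{2T}},\quad\theta=\frac{37\epsilon}T.$$

For $i=0,\dots,T$ we construct a length $k_i\le K/2$, a non-negative unit vector $x^{(i)}\in\mathbb R^{k_i}$ with entries $O(1/\sqrt K)$, and a set $\mathcal A_i$ of $k_i$-tuples, such that

$$\sigma\big(\|Ax^{(i)}\|^2-1\big)\ge\tau y_i-\theta\ \text{ on }\mathcal A_i,\qquad\mu^{k_i}(\mathcal A_i)\ge\exp\Big(-\frac iT\cdot\frac{(1+\eta)^2J}4-o(J)\Big). \tag{16}$$

Every tuple in $\mathcal A_T$ is bad. So (16) gives $p\ge e^{-(1/4+\gamma/2+o(1))J}$, which is the desired contradiction.

For $i=0$, take $k_0=\lceil K/4\rceil$ and let $x^{(0)}$ be flat. By symmetry, $\sigma(\|Ax^{(0)}\|^2-1)$ has mean zero, and it is at most $K$. Since $\log(K/\epsilon)=o(J)$, inequality (2) gives (16).

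*Choosing a batch.* Suppose (16) holds for some $i<T$, and write $x=x^{(i)}$. Remove from $\mathcal A_i$ the unsafe tuples and the set $\mathcal B$ of Lemma 3. At least half of the mass remains.

Each remaining $A$ violates condition 3 of that lemma. By symmetry of $\mu$, it therefore has a level $t$ with $t_0\le t=O(\epsilon/\sqrt K)$ and

$$\mu\{b:\sigma\langle b,Ax\rangle\ge t\}\ge\tfrac12e^{-(1+\eta)mt^2/2}\ge e^{-mt^2}. \tag{17}$$

Let $\nu$ be $\mu$ conditioned on this cap. Put $h=\lceil\tau^2/t^2\rceil$, draw $b_1,\dots,b_h$ independently from $\nu$, and set $w=h^{-1/2}\sum_jb_j$. Then $\sigma\langle w,Ax\rangle\ge\tau$.

*Correlations inside the batch.* Let $\bar b$ be the mean of $\nu$, and put $H=\lfloor\epsilon^2/(8t^2)\rfloor\le K$. By (17), $H$ independent samples from $\nu$ form a bad tuple with probability at most $e^{J/8}p\le e^{-J/8}$. The squared norm of their sum, divided by $H$, has mean $1+(H-1)\|\bar b\|^2$. Therefore

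$$(H-1)\|\bar b\|^2\le3\epsilon+Ke^{-J/8}\le4\epsilon.$$

Since $\epsilon/t\to\infty$, we have $H-1\ge\epsilon^2/(9t^2)$. It follows that

$$0\le\mathbf E\|w\|^2-1=(h-1)\|\bar b\|^2\le36\tau^2/\epsilon\le36\epsilon/T.$$

By (2), $\sigma(\|w\|^2-1)\ge-\theta$ with probability at least $e^{-o(J)}$.

Now $h\le K=o(J)$ and $hmt^2\le m\tau^2+o(J)$. By (17), a batch drawn from $\mu^h$ satisfies both

$$\sigma\langle w,Ax\rangle\ge\tau\qquad\text{and}\qquad\sigma(\|w\|^2-1)\ge-\theta \tag{18}$$

with probability at least $\exp(-(1+\eta)^2J/(4T)-o(J))$.

*Closing the induction.* At the cost of a factor $K$, keep only tuples $A$ that share the same value of $h$. Let $\mathcal A_{i+1}$ consist of their extensions by batches satisfying (18). Let $(\alpha,\alpha')$ be the positive unit eigenvector of (15), and put

$$x^{(i+1)}=\big(\alpha x,\ \alpha'h^{-1/2},\dots,\alpha'h^{-1/2}\big).$$

Then

$$\sigma\big(\|\alpha Ax+\alpha'w\|^2-1\big)\ge\alpha^2(\tau y_i-\theta)+2\alpha\alpha'\tau-\alpha'^2\theta=\tau y_{i+1}-\theta.$$

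The new entries are at most $t/\tau=O(1/\sqrt K)$. The implied constant grows with $i$, but $T$ is fixed. Finally, all lengths are at most $\lceil K/4\rceil+T(\tau^2/t_0^2+1)\le K/2$. This proves (16) for $i+1$. ∎

### A.6 Proof of Theorem 1

Write $\ell=\log(1/\epsilon)$ and $D=\log(1/\delta)$, so that $D\gg\ell$.

*Upper bounds in (a), (b) and (d).* For a $K$-sparse unit vector $x$ and independent signs $r_i$, let $S=\sum x_ir_i$. Then

$$\mathbf{Var}[S^2]=2\Big(1-\sum x_i^4\Big)\le2(1-1/K),\qquad\mathbf Ee^{S^2/4}\le\sqrt2.$$

Hence $\log\mathbf Ee^{\lambda(S^2-1)}\le(1-1/K)\lambda^2+O(|\lambda|^3)$ for $|\lambda|\le1/8$. Chernoff's bound for the Rademacher projection gives, for $K\ge2$,

$$m^*\le m_1^*\le\big(1-1/K+O(\epsilon+1/D)\big)m_0.$$

This is the required upper bound in all three cases.

For the lower bounds we argue by contradiction along a subsequence. We may add zero rows to $\Phi$, and we may decrease $K$.

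*Lower bound in (a).* Suppose that $m=\lfloor(1-3\eta)m_0\rfloor$ rows suffice, for a fixed $\eta\in(0,1/3)$. Decrease $K$ so that $\ell\ll K\ll D$. Lemma 1(b) and Theorem 3, applied with $(1+\eta)\epsilon$, give

$$(1-o(1))D\le(1+o(1))(1+\eta)^2(1-3\eta)D.$$

This is false, since $(1+\eta)^2(1-3\eta)<1$.

*Lower bounds in (b).* For the first claim, take $K=\lceil c\sqrt\ell\rceil$ and suppose that $m=\lfloor\theta m_0\rfloor$ rows suffice, for a fixed $\theta>0$. Then $d\asymp D/\ell\to\infty$. Both events in $p_\mu(4\epsilon)$ force $\|G-I\|>4\epsilon$. So Lemma 1(b) with $\eta=1/3$ gives $p_\mu(4\epsilon)\le\delta^{1-o(1)}$. Theorem 2 now yields $D\le O(1+c^{-2})\,\theta D+o(D)$, which is false for small $\theta$.

For the second claim, decrease $K$ so that $\ell\ll K^2\ll D$. Suppose that $m=\lfloor(1-\eta)m_0\rfloor$ rows suffice with unit columns, for a fixed $\eta\in(0,1)$. Then $d\asymp D/K^2\to\infty$, and the error terms in Theorem 2 are

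$$O\Big(D\cdot\frac{\ell+\log^2K}{K^2}+D\cdot\frac{\log(2d)}d\Big). \tag{19}$$

This is $o(D)$. By Lemma 1(a), $D-\log3\le(1-\eta+o(1))D$, a contradiction.

*Lower bound in (d).* Suppose that $m=\lfloor(1-(1+\eta)/K)m_0\rfloor$ rows suffice with unit columns, for a fixed $\eta>0$. Now $K\gg\ell$ and $d\gg K\log K$, so (19) is $o(D/K)$. Lemma 1(a) and Theorem 2 give

$$D-\log3\le\Big(1-\frac\eta{K-1}\Big)D+o(D/K),$$

which is again a contradiction.

*Part (c).* Let $r=\lceil D/\ell\rceil$, and choose a prime $q\in[Kr/\epsilon,\,4Kr/\epsilon]$. As in [6], associate with each polynomial over $\mathbb F_q$ of degree at most $r$ the normalized indicator vector of its graph, which lies in $\mathbb R^{q^2}$. Distinct polynomials give inner products in $[0,r/q]\subset[0,\epsilon/K]$.

Draw the columns of $\Phi$ independently and uniformly from these $q^{r+1}$ vectors. The columns on the support of a $K$-sparse $x$ are distinct except with probability at most $K^2q^{-r-1}\le\delta$. When they are distinct, $|E(x)|\le\epsilon$ by Gershgorin's theorem. Therefore

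$$\frac{m_1^*}{m_0}\le\frac{q^2}{m_0}=O\Big(\frac{K^2D}{\ell^2}\Big)=o(1).$$

If $K\ll\sqrt\ell$, the choice $D=\ell^{3/2}/K$ satisfies both $D\gg\ell$ and $K^2D\ll\ell^2$. ∎
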